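\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\begin{document}
\title{Reconstruction of Sparse Signals from Saturated Fourier, Hadamard and Other Deterministic Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for compressed sensing under heavy saturation assume a sensing matrix with independent random rows. In audio declipping, and in devices built on fast transforms, the matrix is a fixed Fourier, cosine or Hadamard matrix, and the signal itself decides which rows are lost. We prove recovery guarantees at nearly linear sparsity for every bounded incoherent tight frame, even when almost all measurements saturate. The signal has $s$ non-zero entries with random positions and signs, none of them dominant. With saturation threshold $\tau$, the number of unsaturated measurements needed by $\ell_1$ minimization is $s+\|x\|_1^2/\tau^2$: this is necessary, and it is sufficient up to a factor of order $\log^2 n$. In the same regime we bound the error of the penalized likelihood estimator under Gaussian noise. For coefficients of comparable size, we also show that a thresholding method which uses the saturated measurements needs only $s$ unsaturated ones, up to logarithms. Thus if a fraction $p$ of $m$ measurements survives, $\ell_1$ minimization reaches sparsity about $p^3m$, whereas thresholding reaches the optimal order $pm$.
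\end{abstract}

\section{Introduction}
In compressed sensing (CS), a sparse vector $x\in\R^n$ is estimated from noisy values of $Ax$, where $A\in\R^{m\times n}$ and $m\le n$. A sensor with a finite dynamic range reports only the sign of any measurement that is too large. If the lost rows were chosen independently of $x$, standard CS theory would apply to the others. However, they are exactly the rows most correlated with $x$. For a Gaussian matrix, independence of the rows resolves this difficulty. For a clipped sum of sinusoids there is no randomness in $A$ to appeal to.

\textbf{Problem statement:} Write $A^i$ for the rows and $a_j$ for the columns of a known, deterministic matrix $A$. We observe
\[
y_i=\max\{-\tau,\min\{\tau,A^ix+\eta_i\}\},\qquad i=1,\dots,m,
\]
where the $\eta_i\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $x$, and $\sigma\ge0$. The sets $S^+$, $S^-$ and $S_{ns}$ contain the indices with $y_i=\tau$, $y_i=-\tau$ and $|y_i|<\tau$ respectively. We ask how many measurements must survive for $x$ to be recoverable, and how much the saturated ones help.

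\subsection{Previous Work}
Laska et al.\ \cite{Laska} introduced saturation rejection (\textsc{SR}) and saturation consistency (\textsc{SC}). They use the fact that a sub-Gaussian matrix keeps the restricted isometry property when a small fraction of its rows is deleted. Gaussian matrices are treated further in \cite{FN,FL}. For independent rows and a surviving fraction of order $p$, Abdalla et al.\ \cite{AFRT} prove stable injectivity from about $s/p$ measurements on sparse vectors, and from about $s/p^3$ on effectively sparse vectors. The same two exponents appear below. These results are uniform over signals, which ours are not, but they all need independent rows.

Our starting point is the paper of Banerjee, Srivastava and Rajwade \cite{BSR}. They propose a penalized likelihood estimator (\textsc{LM}), prove that its cost is convex, and state an error bound in terms of the restricted eigenvalue constant of $A$. Their proof applies this constant to the submatrix of unsaturated rows, which is selected by the data. That submatrix can be singular on the support of $x$ even if $A$ is orthogonal (Sec.~\ref{sec:ex}). It therefore remained to find properties of $A$ itself that guarantee recovery.

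For deterministic matrices, the coherence bounds of \cite{Studer} are subject to the square-root bottleneck. The random-support bounds of \cite{Pope} pass it, but for the Fourier basis they allow only $O(m/\log s)$ corrupted samples. Sparse declipping in Fourier bases has mainly been studied by experiment \cite{Adler,WW}. Weinstein and Wakin \cite{WW} used random frequencies with comparable amplitudes. They found that $\ell_1$ minimization tolerates only mild clipping, whereas thresholding followed by least squares needs only a small multiple of $s$ surviving samples. They noted that restricted isometry arguments do not apply, and asked for an explanation. Our signal model is the generic model of \cite{Tropp08,CP}, which was developed for linear measurements. Null space properties on random supports, also without saturation, are studied in \cite{CH}.

To our knowledge, no earlier guarantee for a deterministic matrix allows nearly linear sparsity together with a constant fraction of saturated measurements. Sec.~\ref{sec:main} states our results, Sec.~\ref{sec:ex} gives examples, and Sec.~\ref{sec:concl} lists open questions. The proofs are in the Appendix.

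\section{Main Method}\label{sec:main}
Throughout, $\ell=\log n$, and $\Phi$ and $\phi$ are the standard normal distribution function and density. Positive constants $c,C,C_0,C_1$ depend only on the constant $K$ of Definition D1.

\subsection{Cost functions and their properties}
For noiseless data, \textsc{SR} minimizes $\|z\|_1$ subject to $A^iz=y_i$ for $i\in S_{ns}$. \textsc{SC} adds the constraints $A^iz\ge\tau$ on $S^+$ and $A^iz\le-\tau$ on $S^-$. For $\sigma>0$, \textsc{LM} minimizes $L(z)+\lambda\|z\|_1$, where
\[
L(z)=\sum_{i\in S_{ns}}\frac{(y_i-A^iz)^2}{2\sigma^2}-\sum_{i\in S^+}\log\Phi\Big(\frac{A^iz-\tau}{\sigma}\Big)-\sum_{i\in S^-}\log\Phi\Big(\frac{-\tau-A^iz}{\sigma}\Big).
\]
Each term of $L$ is non-negative and convex \cite{BSR}.

We also study the following version of the `trivial pursuit' (\textsc{TP}) of \cite{WW}. Set $b=\tau/(2C_0\sqrt\ell)$, with $C_0$ a large constant, and compute the scores
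\[
v_j=\frac1m\sum_{i=1}^mA_{ij}\Big(\Phi(y_i/b)-\frac12\Big).
\]
Add indices in decreasing order of $|v_j|$ until the equations $A^iz=y_i$, $i\in S_{ns}$, have a solution supported on the chosen indices, and return that solution. The only change from \cite{WW} is the smooth function applied to $y$. The scores use all $m$ measurements.

\subsection{Theoretical Analysis}
\textbf{Definition D1:} $A$ is \emph{admissible} with constant $K\ge1$ if $|A_{ij}|\le K$, $\|A^i\|_2^2=n$ for all $i$, and the operator norm satisfies $\|A\|\le K\sqrt n$. Its coherence is $\mu=\max_{j,k}|\langle a_j,a_k\rangle/m-\ind\{j=k\}|$. $\blacksquare$

\noindent\textbf{Definition D2:} Fix magnitudes $\rho_1\ge\dots\ge\rho_s>0$, unknown to the decoder. A \emph{generic signal} is $x=\sum_{l=1}^s\varepsilon_l\rho_le_{\pi(l)}$, where $\pi:[s]\to[n]$ is a uniformly random injection and the $\varepsilon_l$ are independent uniform signs, independent of $\pi$. Its support is denoted by $S$. $\blacksquare$

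\medskip
In all theorems, $A$ is admissible and $x$ is generic. Put
\[
R=\|x\|_2,\qquad p=\min\{1,\tau/R\},\qquad s_\tau=s+\frac{\|x\|_1^2}{\tau^2}.
\]
These quantities are not random. Theorems 1--4 assume, for a small enough $c$, that
\begin{equation}\label{eq:side}
\mu\le\frac{c\,p^2}{\ell^2},\qquad \|x\|_\infty\le\frac{c\,p^4R}{\ell^3},\qquad \sigma\le pR.
\end{equation}
The fraction of the values $A^ix$ that lie in $[-\tau,\tau]$ is then of order $p$ (see Lemma 1). The main condition is, for a large enough $C$,
\begin{equation}\label{eq:main}
pm\ge C\,s_\tau\,\ell^2 .
\end{equation}

\noindent\textbf{Theorem 1 (null space property of the surviving rows):} Assume \eqref{eq:side} and \eqref{eq:main}, and let $V=\{i:|A^ix+\eta_i|\le\tau/2\}$. With probability at least $1-1/n$, every $h\in\R^n$ satisfies
\[
\|h_S\|_1\le\frac18\|h\|_1+C\sqrt{\frac{s_\tau\ell}{pm}}\;\|(Ah)_V\|_2.\qquad\blacksquare
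\]

\noindent\textbf{Theorem 2 (exact recovery):} Let $\sigma=0$, and assume \eqref{eq:side} and \eqref{eq:main}. With probability at least $1-1/n$, $x$ is the unique solution of both \textsc{SR} and \textsc{SC}. On the same event, if the measured signal is $x+e$ for any $e$ with $\|Ae\|_\infty<\tau/2$, both estimators satisfy $\|\hat x-(x+e)\|_1\le3\|e\|_1$. $\blacksquare$

\medskip
\noindent\textbf{Theorem 3 (converse):} Let $\sigma=0$ and $AA^T=nI$, and assume \eqref{eq:side}. If $pm<s_\tau/12$, then with probability at least $1-1/n$, $x$ is the unique solution of neither \textsc{SR} nor \textsc{SC}. If $pm<s/6$, then with the same probability another vector with support $S$ produces the same data. $\blacksquare$

\medskip
\noindent\textbf{Theorem 4 (Gaussian noise):} Let $\sigma>0$, assume \eqref{eq:side} and \eqref{eq:main}, and take $\lambda=C_1\sqrt{pm\ell}/\sigma$ with $C_1$ a large enough constant. With probability at least $1-1/n$, every \textsc{LM} estimate $\hat x$ satisfies
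\[
\|\hat x-x\|_1\le\frac{C\sigma s_\tau\ell^{3/2}}{\sqrt{pm}},\qquad
\frac{\|A(\hat x-x)\|_2^2}{m}\le\frac{C\sigma^2s_\tau\ell^7}{p^5m}\cdot\frac{s_\tau\|x\|_\infty^2}{R^2}.\qquad\blacksquare
\]

The last theorem uses one more property of the matrix:
\begin{equation}\label{eq:sq}
\big\|(A_{ij}^2-1)_{i,j}\big\|\le K\sqrt n .
\end{equation}

\noindent\textbf{Theorem 5 (the optimal number of surviving measurements):} Let $\sigma=0$ and $\tau\le R$, and assume \eqref{eq:sq}. There is an absolute constant $a$ for which each of the following holds with probability at least $1-1/n$.
\begin{itemize}
\item[(i)] If $\mu+\sqrt{s/(pm)}+\|x\|_\infty/\tau\le c\,\ell^{-a}$, then $\|(Ah)_{S_{ns}}\|_2^2\ge c\,\ell^{-a}p^3m\|h\|_2^2$ for all $h$ supported on $S$.
\item[(ii)] If $\mu+\sqrt{s/(pm)}+\|x\|_\infty/(p\tau)\le c\,\ell^{-a}\rho_s/\rho_1$, then \textsc{TP} returns $x$. $\blacksquare$
\end{itemize}

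\noindent\textbf{Observations related to the bounds:} Since $s_\tau\le2s/p^2$, any fixed saturation rate, such as $99\%$, allows sparsity of order $m/\log^2n$. The magnitudes are arbitrary apart from the bound on the largest one. Theorems 2 and 3 locate the threshold of $\ell_1$ minimization for each such list of magnitudes, up to a factor of order $\log^2n$. Imposing consistency with the saturated measurements does not move this threshold.

Suppose now that $\rho_1/\rho_s$ is bounded. Then $s_\tau$ is of order $s/p^2$, so $\ell_1$ minimization stops at $s\approx p^3m$. By Theorem 5, \textsc{TP} continues to $s\approx pm$, and by Theorem 3 no method goes further. This gives an asymptotic explanation of both observations in \cite{WW}. The order $p^3m$ in Theorem 5(i) is the correct one, since $\|(Ax)_{S_{ns}}\|_2^2\le\tau^2|S_{ns}|$.

For comparison with Theorem 4, least squares with known support and no saturation has expected $\ell_1$ error at least $c\sigma s/\sqrt m$ and mean squared prediction error $\sigma^2s/m$. For fixed $p$, \textsc{LM} matches the first up to logarithms. It also matches the second when $s\|x\|_\infty^2/R^2$ is at most polylogarithmic. For a complete orthogonal transform, the prediction error equals $\|\hat x-x\|_2^2$.

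\medskip
\noindent\textbf{Ideas of the proofs:} For Theorem 1, we cut the signal into groups so weak that no group moves any measurement by more than $\tau/4$. The surviving rows then contain a set of rows that is chosen without reference to a given group. Relative to those rows, the positions of that group are random. The resulting null space inequalities can be added, and their sum produces the term $\|x\|_1/\tau$.

Theorem 5 must avoid this term. There we reveal one coefficient at a time and weight each row by its approximate chance of surviving. Under these weights the partial sums behave like a Brownian bridge. The innovations of the bridge are linear combinations of the columns in $S$, and we show that they stay nearly orthonormal.

\section{Examples}\label{sec:ex}
This section gives exact examples. We report no simulations; related experiments are in \cite{BSR,WW}.

\textbf{Complete transforms:} The Hadamard, DCT-II and real Fourier (Hartley) matrices, scaled so that $AA^T=nI$, are admissible with $K=\sqrt2$ and $\mu=0$. They also satisfy \eqref{eq:sq}. Indeed, with indices starting at zero, $A_{ij}^2-1$ equals $0$, $\cos(2\pi(i+\frac12)j/n)\ind\{j\ne0\}$ and $\sin(4\pi ij/n)$ respectively. The last two are real or imaginary parts of matrices built from Fourier columns, each used at most twice. For instance, take comparable magnitudes, $s\ge\sqrt n$ and $p=n^{-1/20}$. Up to logarithms, the limit of $\ell_1$ minimization is $s=n^{17/20}$, and that of \textsc{TP} is $s=n^{19/20}$.

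\textbf{Compressive devices:} Any subset of rows of these matrices is admissible and satisfies \eqref{eq:sq}. For most subsets, Hoeffding's inequality gives $\mu\le C\sqrt{\ell/m}$. If the device first applies a random signed permutation to its input (compare \cite{Do}), the theorems hold for any fixed signal whose magnitudes satisfy their hypotheses.

\textbf{Arbitrary supports cannot be allowed:} Let $A_{ij}=(-1)^{\langle i,j\rangle}$ for $i,j\in\mathbb F_2^d$, and let $x$ be supported on a subspace $S$. Suppose that $A^ix>\tau$ for some $i$. Let $h$ equal $A^i$ on $S$ and zero elsewhere. Then $Ah=|S|\,\ind_{i+S^\perp}$, and $Ax$ is constant on $i+S^\perp$. Hence all vectors $x+th$ with $t\ge0$ give the same noiseless data. For small $\sigma$, the whole coset saturates with probability close to one. In that case $L(x+th)$ is bounded for $t\ge0$, so $L$ is not restricted strongly convex, although $A$ is orthogonal.

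\textbf{Some bound on $\|x\|_\infty$ is needed:} Take the same matrix, an odd $s$, and equal magnitudes larger than $\tau$. Every measurement saturates, so $x$ and $2x$ give the same data.

\section{Conclusion}\label{sec:concl}
Boundedness and incoherence of a deterministic tight frame suffice for recovering generic sparse signals under saturation. We have determined the threshold of $\ell_1$ minimization up to logarithms, bounded the error of the likelihood estimator, and attained the optimal threshold for coefficients of comparable size. We do not know whether an efficient method attains $s\approx pm$ for arbitrary magnitudes. We do not claim that the logarithms, the powers of $p$ in \eqref{eq:side}, or the second bound of Theorem 4 are sharp. Harmonically structured supports, which matter in audio, are not covered.

\section{Appendix}
By scaling, we take $R=1$. Then $\rho_1\ge s^{-1/2}$ and $\|x\|_1^2/p^2\le s_\tau$. Write $X_l=\varepsilon_la_{\pi(l)}$, so that $Ax=\sum_l\rho_lX_l$. Put $\delta=\rho_1/p$, so that \eqref{eq:side} gives $\delta\le cp^3/\ell^3$. The letter $N$ denotes a standard normal variable.

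Each individual use of a tail bound below has failure probability at most $Cn^{-10}$, and each proof takes a union of at most $Cn^4$ such failures. The hypotheses force $n$ to be large, so the total is below $1/n$. We abbreviate this by `w.h.p.'

\subsection{Standard results}
We use the inequalities of Hoeffding and Bernstein, symmetrization and contraction \cite{BLM}, and the following results.

\textbf{T1} (Talagrand; see \cite{BLM}). If $F$ is convex and $1$-Lipschitz on $\R^s$, then $P(|F(\varepsilon)-\E F|>Ct)\le Ce^{-t^2}$.

\textbf{T2} \cite{CGS}. If $g$ is $1$-Lipschitz, then $|\E g(\sum_lu_l\varepsilon_l)-\E g(\|u\|_2N)|\le C\|u\|_\infty$.

\textbf{T3} (sampling without replacement).
(a) The expectation of a convex function of the sum of the sampled vectors is at most its value under sampling with replacement \cite{Hoeffding,GN}.
(b) Sampled real numbers are negatively associated \cite{JP}, so Hoeffding's inequality holds for their sums with non-negative weights.
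(c) Suppose the sampled objects are positive semidefinite $m\times m$ matrices of norm at most $B$, and the mean of their sum has norm at most $u$. For $t\ge u$, the sum has norm at least $t$ with probability at most $m(eu/t)^{t/B}$ \cite{TroppH}.

\textbf{T4} \cite[Ch.~6]{BLM}. If $Z=\sup_f\sum_lf(J_l)$, where the $J_l$ are independent and $0\le f\le1$, then $\log\E e^Z\le(e-1)\E Z$.

\textbf{T5} (matrix Freedman inequality \cite{TroppF}). Let $D_t$ be martingale differences of size at most $n\times n$, and let $\E_t$ denote expectation given the past. Suppose that $\|D_t\|\le B$, and that both $\sum_t\E_tD_tD_t^T$ and $\sum_t\E_tD_t^TD_t$ have norm at most $u$. Then, with probability at least $1-n^{-10}$, all partial sums have norm at most $C(\sqrt{u\ell}+B\ell)$.

\subsection{Two lemmas}
The first lemma shows that a smooth selection of small measurements is evenly distributed over the rows.

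\medskip
\noindent\textbf{Lemma 1:} Let $s\le m$. Fix $T\subseteq[s]$, $\beta\ge p/4$ and any $\sigma\ge0$. Let $w(u)$ be $(1-|u|)_+$ or $e^{-|u|}$. Put
\[
f=\sum_{l\in T}\rho_lX_l+\eta,\quad w_i=w(f_i/\beta),\quad R_T^2=\sum_{l\in T}\rho_l^2,\quad q=\E\,w\Big(N\sqrt{R_T^2+\sigma^2}\big/\beta\Big).
\]
W.h.p.\ over $\pi$, we have $|\E[w_i\mid\pi]-q|\le C\delta\sqrt\ell$ for all $i$, and for every $u\in\R^m$ and $t\ge0$,
\begin{equation}\label{eq:subg}
P\Big(\Big|\sum_iu_i(w_i-\E[w_i\mid\pi])\Big|>C\delta\sqrt{m\ell}\,\|u\|_2\,t\;\Big|\;\pi\Big)\le Ce^{-t^2}.
\end{equation}
In particular, for fixed $u$ with $\|u\|_\infty\le K^2$, w.h.p.\ $|\sum_iu_i(w_i-q)|\le C\delta\ell m$.

\noindent\textbf{Proof:} Both $w+|\cdot|$ and $|\cdot|$ are convex and $1$-Lipschitz. Hence $\bar w(z)=\E\,w((z+\sigma N)/\beta)$ is a difference of two convex $(1/\beta)$-Lipschitz functions.

The variable $Q_i=\sum_{l\in T}\rho_l^2A_{i\pi(l)}^2$ has mean $R_T^2$. By T3(b), w.h.p.\ $|Q_i-R_T^2|\le C\rho_1R_T\sqrt\ell$, and so $|\sqrt{Q_i}-R_T|\le C\rho_1\sqrt\ell$. Applying T2 to $\bar w$ gives the bound on the means.

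By T3(c), applied to the matrices $a_ja_j^T$, w.h.p.\ the columns in $S$ form a matrix with $\|A_S\|^2\le Cm\ell$. Split $u$ into its positive and negative parts. Given $\pi$, the quantity $\E[\sum_iu_iw_i\mid\pi,\varepsilon]$ is then a signed sum of four convex functions of $\varepsilon$. Each has Lipschitz constant at most $\rho_1\|A_S\|\|u\|_2/\beta$, so T1 applies. Given $\pi$ and $\varepsilon$, the $w_i$ are independent and lie in $[0,1]$, so Hoeffding's inequality controls the remaining fluctuation. Since $\delta\sqrt{m\ell}\ge1$, this proves \eqref{eq:subg}. $\blacksquare$

\medskip
We record two consequences under \eqref{eq:side}. For $w=(1-|\cdot|)_+$ and $\beta=p/4$ we have $q\ge cp$, because $R_T^2+\sigma^2\le2$. Also, w.h.p.,
\begin{equation}\label{eq:count}
\sum_ie^{-|A^ix|/\tau}\le2pm .
\end{equation}
This is trivial if $\tau\ge1$. Otherwise use the lemma with $w=e^{-|\cdot|}$, $T=[s]$, $\beta=\tau$ and no noise, for which $q\le p$.

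\medskip
\noindent\textbf{Lemma 2:} Let $B$ be a fixed matrix with $n$ columns and $\|B\|^2\le n/M$. Suppose that all entries of $G=I-B^TB$ have absolute value at most $\nu\le1/2$. Let $J$ be a uniformly random $k$-subset of a fixed set $\Omega\subseteq[n]$, where $|\Omega|\ge n/2$ and $1\le k\le M$. With probability at least $1-n^{-10}$, for all $h$,
\[
\|h_J\|_1\le C\Big(\sqrt{k\ell/M}+\nu\ell\Big)\|h\|_1+C\big(\sqrt k+\ell\big)\|Bh\|_2 .
\]

\noindent\textbf{Proof:} Put $\alpha=\sqrt{k\ell/M}+\nu\ell$ and $\alpha'=\sqrt k+\ell$. Let
\[
H=\{h:\alpha\|h\|_1\le1,\ \alpha'\|Bh\|_2\le1\}.
\]
By homogeneity, it suffices to show that $\sup_H\|h_J\|_1\le C$. If $B_j$ and $G_j$ denote columns, then
\begin{equation}\label{eq:coord}
h_j=\langle B_j,Bh\rangle+\langle G_j,h\rangle .
\end{equation}
Thus $|h_j|\le3/\ell$ on $H$. Also $n/M\ge\|B\|^2\ge1/2$, which gives $k/n\le2\alpha$ and $\|G_j\|_2^2\le7n/M$.

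Let $J_1,\dots,J_k$ be independent and uniform on $\Omega$, and put $Z=\sup_H\sum_l|h_{J_l}|$. For $h\in H$ we have $k\,\E|h_{J_1}|\le2k/(n\alpha)\le4$. With new independent signs $\xi_l$, symmetrization, contraction and \eqref{eq:coord} give
\[
\E Z\le4+\frac C{\alpha'}\,\E\Big\|\sum_l\xi_lB_{J_l}\Big\|_2+\frac C\alpha\,\E\Big\|\sum_l\xi_lG_{J_l}\Big\|_\infty .
\]
The first expectation is at most $\sqrt{2k}$. In the second, each coordinate is a sum of centered terms bounded by $\nu$. Its variance is at most $14k/M$, by the symmetry of $G$. Bernstein's inequality bounds the expected maximum by $C\alpha$. Hence $\E Z\le C$, and T4 gives $\E e^{\ell Z/3}\le e^{C\ell}$.

The variable $e^{\ell Z/3}$ is a convex function of $\sum_le_{J_l}$. By T3(a), the same bound holds with $\sup_H\|h_J\|_1$ in place of $Z$. Markov's inequality completes the proof. $\blacksquare$

\subsection{Proof of Theorem 1: Null space property}
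\subsubsection{Cutting the signal into weak groups}
Let $\gamma=p/(C\sqrt\ell)$ with $C$ large. By \eqref{eq:side}, $\rho_1\le\gamma$. Divide $[s]$ into consecutive groups $T_1,\dots,T_{g_*}$, closing a group as soon as $\sum_{l\in T_g}\rho_l^2\ge\gamma^2$. This partition is not random. Each group has energy at most $2\gamma^2$, and $g_*\le C\ell/p^2$. By Hoeffding's inequality in the signs, w.h.p.
\begin{equation}\label{eq:weak}
\Big\|\sum_{l\in T_g}\rho_lX_l\Big\|_\infty\le p/4\quad\text{for all }g.
\end{equation}
Let $k_g=|T_g|$, and let $\underline\rho_g$ be the smallest magnitude in $T_g$. Then $\sqrt{k_g}\,\underline\rho_g\le\sqrt2\gamma$. For $g\le g_*-2$, the next group has energy at least $\gamma^2$, so $\gamma^2\le\underline\rho_g\sum_{l\in T_{g+1}}\rho_l$. Combining these two inequalities, and bounding the last two groups trivially, gives
\begin{equation}\label{eq:sizes}
\sum_g\sqrt{k_g}\le\frac{\sqrt2\,\|x\|_1}{\gamma}+2\sqrt s\le C\sqrt{s_\tau\ell}.
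\end{equation}
Since $1\le\rho_1\|x\|_1$, we also have $g_*\ell\le C\ell^2\delta\|x\|_1/p\le C\sqrt{s_\tau}$.

\subsubsection{Leaving out one group}
Apply Lemma 1 with $T=[s]\setminus T_g$, $w=(1-|\cdot|)_+$ and $\beta=p/4$. Call the resulting quantities $w_i^{(g)}$ and $q_g\ge cp$. Define
\[
B^{(g)}=(q_gm)^{-1/2}\diag(w^{(g)})^{1/2}A .
\]
This matrix has three properties.
\begin{itemize}
\item $\|B^{(g)}\|^2\le n/M$ with $M=cpm$.
\item By Lemma 1 with $u_i=A_{ij}A_{ik}$, w.h.p.\ its Gram matrix differs entrywise from $I$ by at most $\nu=\mu+C\delta\ell/p$.
\item Under \eqref{eq:weak}, $w_i^{(g)}>0$ implies $|A^ix+\eta_i|\le p/2\le\tau/2$. Hence $\|B^{(g)}h\|_2\le C(pm)^{-1/2}\|(Ah)_V\|_2$ for all $h$.
\end{itemize}
Condition on $\eta$ and on $(\pi(l),\varepsilon_l)_{l\notin T_g}$. This fixes $B^{(g)}$. It leaves $\pi(T_g)$ uniform among the $k_g$-subsets of the unused indices, of which there are at least $n/2$. Lemma 2 therefore applies whenever the second property holds. We then intersect its conclusion with \eqref{eq:weak}, on which we have not conditioned.

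\subsubsection{Adding the inequalities}
Sum over $g$ and use \eqref{eq:sizes}. W.h.p., for all $h$,
\[
\|h_S\|_1\le C\Big(\sqrt{\frac{s_\tau\ell^2}{pm}}+g_*\nu\ell\Big)\|h\|_1+C\sqrt{\frac{s_\tau\ell}{pm}}\,\|(Ah)_V\|_2 .
\]
Here $g_*\nu\ell\le C(\mu\ell^2/p^2+\delta\ell^3/p^3)$. By \eqref{eq:side} and \eqref{eq:main}, the coefficient of $\|h\|_1$ is at most $1/8$. $\blacksquare$

\subsection{Proof of Theorems 2 and 3: The threshold of $\ell_1$ minimization}
For Theorem 2, let $h=\hat x-(x+e)$. The rows in $V$ are unsaturated for $x+e$, so $(Ah)_V=0$. Since $x+e$ is feasible, $\|\hat x\|_1\le\|x+e\|_1$. This gives $\|h\|_1\le2\|h_S\|_1+2\|e\|_1$. Theorem 1 now yields $\|h\|_1\le\frac83\|e\|_1$. Exact recovery is the case $e=0$.

For Theorem 3, let $U=\{i:|A^ix|\le\tau\}$. If $(Ah)_U=0$, then $x+th$ gives the same data as $x$ for all small $|t|$.

Suppose $|U|<s$. Then there is such an $h\ne0$ supported on $S$. For small $t$, both $x\pm th$ have support $S$, and one of them has $\ell_1$ norm at most $\|x\|_1$.

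Suppose instead that $|U|<\|x\|_1^2/\tau^2$. Put $z=n^{-1}\sum_{i\in U}(A^ix)(A^i)^T$. Since $AA^T=nI$, we have $(Az)_U=(Ax)_U$ and
\[
\|z\|_1\le\sqrt n\,\|z\|_2=\|(Ax)_U\|_2\le\tau\sqrt{|U|}<\|x\|_1 .
\]
For small $t>0$, the vector $x+t(z-x)$ is feasible for both programs and has smaller $\ell_1$ norm.

If $s>m$, the first case always occurs. Otherwise \eqref{eq:count} gives $|U|\le6pm$. Hence $pm<s/6$ implies the first case, and $pm<s_\tau/12$ implies one of the two cases. $\blacksquare$

\subsection{Proof of Theorem 4: Upper bound on the reconstruction error}
\subsubsection{The gradient}
Condition on an $x$ satisfying \eqref{eq:count}. Differentiation gives $\nabla L(x)=-A^T\psi/\sigma$, where $\psi_i=\E[\eta_i/\sigma\mid y_i]$. The $\psi_i$ are independent and centered. Put $t_i=(|A^ix|-\tau)_+/\sigma$. We claim that
\[
\E\,\psi_i^2e^{|\psi_i|}\le Ce^{-t_i}.
\]
For $t_i=0$ this follows from Jensen's inequality. Otherwise assume by symmetry that $A^ix>\tau$. On the event $y_i=\tau$, we have $\psi_i=\phi(t_i)/\Phi(t_i)\le2\phi(t_i)$. By Jensen's inequality, the complement contributes at most $\E[N^2e^{|N|};N<-t_i]$. This proves the claim.

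Since $\sigma\le\tau$, \eqref{eq:count} gives $\sum_ie^{-t_i}\le Cpm$. Thus $\E e^{u\langle a_j,\psi\rangle}\le e^{Cu^2pm}$ for $|u|\le1/K$. Taking $u=\pm\sqrt{\ell/(pm)}$ shows that w.h.p.\ $\|\nabla L(x)\|_\infty\le\lambda/2$.

\subsubsection{The $\ell_1$ error}
Put $h=\hat x-x$ and $Q=\|(Ah)_V\|_2$. Let $D=C\sqrt{s_\tau\ell/(pm)}$ be the coefficient in Theorem 1. The terms of $L$ are convex, and those indexed by $V$ are quadratic. Therefore
\begin{align*}
0&\ge L(\hat x)-L(x)+\lambda(\|\hat x\|_1-\|x\|_1)\\
&\ge\frac{Q^2}{2\sigma^2}+\frac\lambda2\|h\|_1-2\lambda\|h_S\|_1
\ \ge\ \frac{Q^2}{2\sigma^2}+\frac\lambda4\|h\|_1-2\lambda DQ .
\end{align*}
It follows that $Q\le4\lambda\sigma^2D\le C\sigma\ell\sqrt{s_\tau}$ and $\|h\|_1\le8DQ$. This is the first bound.

\subsubsection{The error on all measurements}
Since $s_\tau\rho_1^2\ge1$, the second bound follows from these two estimates once we show that, w.h.p., every $h\in\R^n$ satisfies
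\begin{equation}\label{eq:re}
\|Ah\|_2^2\le\frac Cp\|(Ah)_V\|_2^2+\frac{C\delta^2m\ell^4}{p^2}\|h\|_1^2 .
\end{equation}
We use Maurey's sampling argument at dyadic scales, in the manner of \cite{RV,HR}. Let $\|h\|_1=1$ and $u=Ah$, so that $\|u\|_\infty\le K$. Let $t$ run through $K,K/2,K/4,\dots$, ending at the first value below $m^{-1/2}$.

Sample $k_t=\lceil C\ell/t^2\rceil$ signed coordinate vectors with mean $h$. By Hoeffding's inequality, some such average $h'$ satisfies $\|A(h'-h)\|_\infty\le t/4$. The set $I_t=\{i:|A^ih'|\ge3t/4\}$ satisfies
\[
\{i:|u_i|\ge t\}\subseteq I_t\subseteq\{i:|u_i|\ge t/2\}.
\]
It belongs to a fixed family of at most $(2n)^{k_t}$ sets.

Apply Lemma 1 with $T=[s]$, $w=(1-|\cdot|)_+$ and $\beta=p/4$. Then $w_i\le\ind\{i\in V\}$ and $\E[w_i\mid\pi]\ge cp$. Use \eqref{eq:subg} at level $C\sqrt{k_t\ell}$ and take a union bound over the family. Except with probability $Cn^{-10}$, all its members satisfy
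\[
\sum_{i\in I_t}w_i\ge cp|I_t|-C\delta\ell\sqrt{m|I_t|k_t}\ge\frac{cp}2|I_t|-\frac{C\delta^2m\ell^2k_t}{p}.
\]
Multiply by $t^2$ and sum over the at most $C\ell$ scales. The left side is at most $6\|u_V\|_2^2$, while $\sum_tt^2|I_t|\ge(\|u\|_2^2-1)/4$. Since $\delta^2m\ge1$, this proves \eqref{eq:re}. $\blacksquare$

\subsection{Proof of Theorem 5: The optimal threshold}
In this subsection, $u\lessapprox u'$ and $u=\tilde O(u')$ mean $|u|\le C\ell^{k}u'$ for an absolute constant $k$. These exponents do not depend on $a$, which is chosen last. Products and powers of vectors are entrywise. The reweighting below is similar in spirit to stochastic localization \cite{Eldan}.

\subsubsection{Weights and innovations}
Here $\tau=p$. Put $\Lambda=C_0\sqrt\ell$, so that $b=\tau/(2\Lambda)$. Define
\[
F_t=\sum_{l\le t}\rho_lX_l,\quad r_t^2=b^2+\sum_{l>t}\rho_l^2,\quad d_t=\frac{\rho_t}{r_t},\quad\omega=\frac2{bm},\quad\theta=\mu+\frac{\rho_1}b+\sqrt{s\omega}.
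\]
Either hypothesis of the theorem gives $\theta\le Cc\,\ell^{1/2-a}$. In particular $d_t\le\theta\le1/\Lambda$, $s\le n/2$ and $1/b\le m$. Since $r_{t-1}^2=r_t^2(1+d_t^2)$,
\begin{equation}\label{eq:dsum}
\sum_td_t^2\le2\log(r_0^2/b^2)\le C\ell .
\end{equation}

At step $t$ we reveal $(\pi(t),\varepsilon_t)$, and $\E_t$ denotes expectation given the earlier steps. The index $\pi(t)$ is uniform on at least $n/2$ unused indices. Admissibility and \eqref{eq:sq} give
\begin{equation}\label{eq:mom}
\begin{gathered}
\E_tX_t=0,\qquad\E_tX_tX_t^T\preceq2K^2I,\qquad\E_t(X_t^2-1)(X_t^2-1)^T\preceq2K^2I,\\
\|\E_tX_t^2-1\|_\infty\le Cs/n\le C\theta .
\end{gathered}
\end{equation}

Row $i$ is \emph{active} at step $t$ if $|F_{l,i}|\le\Lambda r_l$ for all $l<t$. Let $\chi_t$ be the indicator vector of the active rows, which is predictable. Start from $w_{0,i}=1/m$. For an active row set
\[
w_{t,i}=\frac{r_0}{m\,r_t}\exp\Big(-\frac{F_{t,i}^2}{2r_t^2}\Big),
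\]
and for an inactive row set $w_{t,i}=w_{t-1,i}$. All weights are at most $\omega$. The inactive rows have total weight at most $(r_0/b)e^{-\Lambda^2/2}\le n^{-10}$. Write $W_t=\diag(w_t)$ and $\langle u,u'\rangle_t=u^TW_tu'$.

Put $z_t=\chi_tF_{t-1}/r_t$, so that $\|z_t\|_\infty\le2\Lambda$. The innovations are
\[
Y_t=\chi_tX_t+d_tz_t,\qquad\|Y_t\|_\infty\le K+2 .
\]
Let $H_t=[Y_1,\dots,Y_t,0,\dots,0]\in\R^{m\times s}$ and $M_t=H_t^TW_tH_t$. We will show that $M_s$ is close to the identity.

Write $w_t=w_{t-1}(1+\Delta_t)$. On an active row, with indices omitted,
\[
1+\Delta=\sqrt{1+d^2}\,\exp\Big(-dzX-\frac{d^2X^2}2-\frac{d^2z^2}{2(1+d^2)}\Big).
\]
Taylor expansion gives, entrywise on all rows,
\begin{align}
\Delta_t&=-d_tz_tX_t+\tfrac12d_t^2\chi_t(z_t^2-1)(X_t^2-1)+\tilde O(d_t^3),\label{eq:D}\\
(1+\Delta_t)Y_t&=\chi_tX_t+d_tz_t(1-X_t^2)+\tilde O(d_t^2).\label{eq:Y}
\end{align}

Stop the process at the first $t$ for which $\|M_t\|>2$ or $\sum_iw_{t,i}>2$. The bounds below are proved up to and including this time. When an earlier bound is used to control an increment in T5, we multiply that increment by the indicator that the bound held at the preceding step. This indicator is predictable, and it equals one on the event already obtained.

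\subsubsection{The effect of reweighting}
\textbf{Claim 1:} Let $P_t,Q_t$ be predictable matrices with $m$ rows, at most $s$ columns and entries bounded by $C$. Suppose that $\|W_{t-1}^{1/2}P_t\|\le C$ and $\|W_{t-1}^{1/2}Q_t\|\le C$. Then w.h.p.\ all partial sums of $\sum_tP_t^T(W_t-W_{t-1})Q_t$ have norm $\tilde O(\theta)$.

\noindent\textbf{Proof:} The $t$-th term is $P_t^TW_{t-1}\diag(\Delta_t)Q_t$. By \eqref{eq:mom} and \eqref{eq:D}, its norm is $\tilde O(d_t)$, and its conditional mean has norm $\tilde O(d_t^2\theta)$. Up to an error of norm $\tilde O(d_t^2)$, the term equals $-d_tZ$, where
\[
Z=P_t^TD\diag(X_t)Q_t,\qquad D=W_{t-1}\diag(z_t).
\]
Let $\circ$ denote the entrywise product of matrices. By the Schur product theorem and \eqref{eq:mom},
\[
(Q_tQ_t^T)\circ\E_tX_tX_t^T\preceq2K^2(Q_tQ_t^T)\circ I\preceq CsI .
\]
Hence $\|\E_tZZ^T\|\le Cs\|P_t^TD^2P_t\|\lessapprox s\omega$, and the same holds for $Z^TZ$. The conditional second moments of the $t$-th term are therefore $\tilde O(d_t^2\theta^2)$. Now apply T5 and \eqref{eq:dsum}. $\blacksquare$

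\medskip
Take for $P_t$ and $Q_t$ the all-ones vector, and then columns of $A$. W.h.p., for all $j,k,t$,
\begin{equation}\label{eq:scalar}
\sum_iw_{t,i}=1+\tilde O(\theta),\qquad\langle a_j,a_k\rangle_t=\ind\{j=k\}+\tilde O(\theta).
\end{equation}

\subsubsection{Unused columns are nearly orthogonal to the innovations}
\textbf{Claim 2:} W.h.p., $\|H_t^TW_ta_k\|_2\lessapprox\theta$ for all $t$ and all $k\notin\pi([t])$.

\noindent\textbf{Proof:} Telescoping gives
\[
H_t^TW_ta_k=\sum_{l\le t}H_{l-1}^T(W_l-W_{l-1})a_k+\sum_{l\le t}\zeta_le_l,\qquad\zeta_l=\langle(1+\Delta_l)Y_l,a_k\rangle_{l-1}.
\]
Claim 1 controls the first sum. By \eqref{eq:Y} and \eqref{eq:scalar}, $|\zeta_l|\lessapprox\theta$ when $\pi(l)\ne k$. Since $\|W_{l-1}a_k\|_2^2\le C\omega$, \eqref{eq:mom} and \eqref{eq:Y} give $\E_l\zeta_l^2\lessapprox\omega+d_l^4$.

Thus the non-negative variables $\zeta_l^2\ind\{\pi(l)\ne k\}$ are each $\tilde O(\theta^2)$, and their conditional means sum to $\tilde O(\theta^2)$. By T5, their sum is $\tilde O(\theta^2)$. $\blacksquare$

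\subsubsection{Proof of part (i)}
Put $u_t=H_{t-1}^TW_tY_t=H_{t-1}^TW_{t-1}\big((1+\Delta_t)Y_t\big)$. Then
\[
M_t-M_{t-1}=H_{t-1}^T(W_t-W_{t-1})H_{t-1}+u_te_t^T+e_tu_t^T+\langle Y_t,Y_t\rangle_t\,e_te_t^T .
\]
Claim 1 controls the sum of the first terms. By \eqref{eq:scalar}, $\langle Y_t,Y_t\rangle_t=1+\tilde O(\theta)$.

For the cross terms we insert \eqref{eq:Y}. Claim 2, applied at time $t-1$ with $k=\pi(t)$, gives $\|u_t\|_2\lessapprox\theta$. From \eqref{eq:mom} and $H_{t-1}^TW_{t-1}^2H_{t-1}\preceq2\omega I$ we get
\[
\|\E_tu_t\|_2\lessapprox d_t\theta,\qquad\|\E_tu_tu_t^T\|\lessapprox\omega+d_t^4 .
\]
By \eqref{eq:dsum}, the drift $\sum_t(\E_tu_t)e_t^T$ has Frobenius norm $\tilde O(\theta)$. The two variance terms of the centered sum are bounded by $\sum_t\|\E_tu_tu_t^T\|$ and by $\max_t\E_t\|u_t\|_2^2$. Both are $\tilde O(\theta^2)$. Hence T5 gives
\[
\Big\|M_t-\sum_{l\le t}e_le_l^T\Big\|\lessapprox\theta .
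\]
For $a$ large and $c$ small, this error and the errors in \eqref{eq:scalar} are at most $1/4$. The stopping condition is then never met, and $M_s\succeq\frac34I$.

Let $U$ be the set of rows with $|F_{l,i}|\le\Lambda r_l$ for all $l\le s$. On $U$ we have $|A^ix|\le\tau/2$, so $U\subseteq S_{ns}$. The other rows contribute at most $Csn^{-10}\le1/4$ to $M_s$ in norm. On $U$, we have $H_s=[X_1,\dots,X_s]\Gamma$, where $\Gamma$ is upper triangular with unit diagonal and $\Gamma_{lt}=\rho_l\rho_t/r_t^2$ for $l<t$. Therefore
\[
\omega\,\big\|([X_1,\dots,X_s]\Gamma u)_U\big\|_2^2\ge\tfrac12\|u\|_2^2\quad\text{for all }u\in\R^s .
\]
The matrix $\Gamma$ is invertible, and $\|\Gamma\|\le1+(\sum_td_t^2/r_t^2)^{1/2}\lessapprox1/b$. So the squared smallest singular value of the submatrix of $A$ with rows $U$ and columns $S$ is at least $1/(2\omega\|\Gamma\|^2)\ge c\,\ell^{-a}p^3m$. $\blacksquare$

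\subsubsection{Proof of part (ii)}
The hypothesis of (ii) implies that of (i). Put $\kappa=1/(\sqrt{2\pi}\,r_0)$, which is of order one. We show that w.h.p.
\begin{equation}\label{eq:score}
\|v-\kappa x\|_\infty\lessapprox\theta\rho_1+(\rho_1/b)^2 .
\end{equation}

By Hoeffding's inequality, w.h.p.\ $\|F_s-F_l\|_\infty\le\Lambda r_l/2$ for all $l$. Suppose that $l$ is the first index with $|F_{l,i}|>\Lambda r_l$. Then $y_i$ has the sign of $F_{l,i}$, and $|y_i|\ge\Lambda b/2$. Hence $|\Phi(y_i/b)-\Phi(F_{l,i}/r_l)|\le n^{-10}$. If there is no such index, then $y_i/b=F_{s,i}/r_s$. Telescoping in each row gives
\[
v_j=\sum_t\frac1m\sum_i\chi_{t,i}A_{ij}\Big[\Phi\Big(\frac{F_{t,i}}{r_t}\Big)-\Phi\Big(\frac{F_{t-1,i}}{r_{t-1}}\Big)\Big]+O(n^{-10}).
\]
On an active row, the bracket equals $\Phi(z+dX)-\E\,\Phi(z+dN)$. Uniformly in $z$, this is
\[
d\,\phi(z)X+\tfrac12d^2\phi'(z)(X^2-1)+\tfrac16d^3\phi''(z)X^3+O(d^4).
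\]
Moreover $d_t\phi(z_{t,i})=\kappa\rho_tm\,w_{t-1,i}+O(d_t^3)$, with a predictable error. Consequently,
\[
v_j=\kappa\sum_t\rho_t\langle\chi_tX_t,a_j\rangle_{t-1}+\sum_t\xi_t+\sum_t\varepsilon_t\xi'_t+O\Big(\sum_td_t^4+n^{-10}\Big).
\]
Here $\xi_t=\frac{d_t^2}{2m}\sum_i\chi_{t,i}A_{ij}\phi'(z_{t,i})(X_{t,i}^2-1)$, and $\xi_t'=O(d_t^3)$ depends only on $\pi(t)$ and the earlier steps. We treat the terms in turn, noting that $m^{-1/2}\le\sqrt\omega\le\theta/\sqrt s\le\theta\rho_1$.
\begin{itemize}
\item The first term is $\kappa x_j$ plus a martingale with increments
\[
\kappa\rho_t\big(\langle\chi_tX_t,a_j\rangle_{t-1}-\varepsilon_t\ind\{\pi(t)=j\}\big).
\]
These are $\tilde O(\theta\rho_1)$ by \eqref{eq:scalar}. Their conditional variances are at most $C\rho_t^2\omega$ by \eqref{eq:mom}. By T5, the martingale is $\tilde O(\theta\rho_1)$.
\item We have $|\xi_t|\le Cd_t^2$, and \eqref{eq:mom} gives $\E_t\xi_t^2\le Cd_t^4/m$. In particular $|\E_t\xi_t|\le Cd_t^2/\sqrt m$. By T5 and \eqref{eq:dsum}, $\sum_t\xi_t=\tilde O(m^{-1/2}+(\rho_1/b)^2)$.
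\item By T5 and \eqref{eq:dsum}, both $\sum_t\varepsilon_t\xi_t'$ and $\sum_td_t^4$ are $\tilde O((\rho_1/b)^2)$.
\end{itemize}
This proves \eqref{eq:score}. Its right side is $\tilde O\big(\rho_1(\mu+\sqrt{s/(pm)}+\rho_1/p^2)\big)$. By the hypothesis of (ii), $\|v-\kappa x\|_\infty<\kappa\rho_s/2$. The $s$ largest scores in absolute value are therefore those in $S$. By part (i), $x$ is the only solution of the unsaturated equations that is supported in $S$. Hence \textsc{TP} stops after exactly $s$ indices and returns $x$. $\blacksquare$

\end{document}
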